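# Arbitrarily Small Memory Asymmetry Makes Learning Converge to Nash Equilibrium in Almost Every Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In zero-sum games, replicator dynamics cycle around a mixed Nash equilibrium, and multiplicative weights move away from it. Fujimoto, Ariu, and Abe found that learning can converge when only one of the two agents remembers the last round. They proved this for two-action games and explained it by the strict concavity of the memoryless agent's utility. This study asks how small the asymmetry can be. We let one agent retain a single bit about the opponent's last action, and only with probability $\varepsilon$. We prove that this suffices in almost every zero-sum game of any size, provided that the bit is not constant on the opponent's equilibrium support. For small constant $\varepsilon$ and learning rate, play under plain multiplicative weights converges to the exact equilibrium from any prescribed compact set of interior strategies. If $\varepsilon$ fades to zero on a game-independent schedule, play converges from every interior strategy. For fully mixed equilibria, we show that all nonstationary orbits through such a compact set are heteroclinic, and we find a conservation law relating their endpoints. Concavity is not the cause of this convergence: with three or more actions, the memoryless agent's utility fails to be concave at the limit of almost every such orbit.

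## Introduction

A central question of learning in games is whether agents who improve their own payoffs reach a Nash equilibrium. In zero-sum games with a fully mixed equilibrium, the standard algorithms do not. Replicator dynamics conserve the Kullback–Leibler (KL) divergence from the equilibrium and are recurrent (Mertikopoulos, Papadimitriou, and Piliouras 2018). Multiplicative weights update (MWU) increases this divergence (Bailey and Piliouras 2018). The usual remedies change the update rule, for example by optimism (Daskalakis and Panageas 2019; Wei et al. 2021), mutation (Abe, Sakamoto, and Iwasaki 2022), or higher-order terms (Abdelraouf, Gupta, and Shamma 2026).

Memory offers a different remedy, which changes the strategy space. Equal memories can make learning diverge (Fujimoto, Ariu, and Abe 2023). For a one-memory agent facing a memoryless one, however, Fujimoto, Ariu, and Abe (2024) proved local convergence in two-action games and observed heteroclinic orbits numerically. In their explanation, the agent with memory learns to make the opponent's utility strictly concave. The same authors (2025) later proved global convergence in matching pennies for reactive strategies, which depend only on the opponent's last action. They left general zero-sum games as a conjecture.

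These studies count memory in whole rounds, and the agent recalls the opponent's action perfectly. It is natural to ask how much of this information is needed. The concavity explanation suggests that the amount grows with the number of actions, since every direction in which the opponent can deviate must be detected and punished.

This study shows that an arbitrarily small amount suffices. One agent remembers, with probability $\varepsilon$, only the class of the opponent's last action in a fixed partition. With two classes, this memory is an erasure channel with a capacity of $\varepsilon$ bits. Our results are as follows.

- **Convergence.** For small constant parameters, MWU and replicator dynamics converge to the exact equilibrium from any prescribed compact set of initial strategies (Thm. 3). With a fading memory, MWU converges from all initial strategies (Thm. 4). The equilibrium need not be fully mixed.
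- **Scope.** These theorems cover almost every game in which the bit is informative. If the whole action is recalled with probability $\varepsilon$, they cover every game with a unique equilibrium (Thm. 1).
- **Heteroclinic orbits.** For fully mixed equilibria, every nonstationary orbit through the compact set is heteroclinic. A conservation law constrains its endpoints and determines the total payoff up to $O(\varepsilon)$ (Thm. 5).
- **Mechanism.** With one bit and at least three actions, the opponent's utility is never strictly concave at a fixed point. At the limit of almost every such orbit, it is not even concave (Thms. 2 and 6).

To our knowledge, these are the first nonlocal convergence guarantees from memory asymmetry for general numbers of actions, and the first in discrete time.

Our proofs start from the sum of divergences and the monotone functions of Fujimoto, Ariu, and Abe (2025). We also use the control-theoretic principle that partial damping stabilizes an observable conservative system (see Haraux 1989). The new ingredients are an almost conserved quantity and a global observability theorem for replicator dynamics.

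## Preliminary

### Two-Player Zero-Sum Games

Players X and Y have $m$ and $n$ actions. When they choose $i$ and $j$, X receives $u_{ij}$ and Y receives $-u_{ij}$. We write $U=(u_{ij})$ and call a Nash equilibrium $(x^\circ,y^\circ)$ of this matrix game an *original* Nash equilibrium.

### Games with Small Memory Asymmetry

Fix a partition of Y's actions into nonempty classes $B_1,\dots,B_k$. Define the linear map $\beta=(\beta_1,\dots,\beta_k)$ by $\beta_s(y)=\sum_{j\in B_s}y_j$.

After each round, X's memory is overwritten. With probability $\varepsilon\in(0,1/2]$, it stores the index $s$ of the class containing Y's action. Otherwise it is blank, which we denote by $s=0$. We call the case $k=2$ a *one-bit memory*.

In state $s$, X plays a mixed action $x_s$, so X's strategy is $\mathbf x=(x_0,\dots,x_k)$. This is a particular one-memory strategy, since after an action in $B_s$ it plays $(1-\varepsilon)x_0+\varepsilon x_s$. Player Y has no memory and plays a mixed action $y$. Initial strategies always have full support.

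### Stationary State

The stationary probabilities of the memory states are $p_0=1-\varepsilon$ and $p_s=\varepsilon\beta_s(y)$ for $s\ge1$. X's marginalized strategy and expected payoff are

$$x^{\rm st}=\sum_{s=0}^kp_sx_s,\qquad u^{\rm st}(\mathbf x,y)=x^{\rm st}\cdot Uy .$$

The action pair in each round has distribution $x^{\rm st}\otimes y$. Thus, play converges to the original Nash equilibrium when $(x^{\rm st},y)\to(x^\circ,y^\circ)$. A *with-memory* Nash equilibrium is a pair $(\mathbf x,y)$ in which $\mathbf x$ maximizes $u^{\rm st}(\cdot,y)$ and $y$ minimizes $u^{\rm st}(\mathbf x,\cdot)$.

## Algorithm

The gradients of the players' utilities with respect to $x_s$ and $y$ are

$$g_s=p_sUy,\qquad g_{\rm Y}=-U^{\top}x^{\rm st}-\varepsilon\sum_{s\ge1}(x_s\cdot Uy)\mathbf 1_{B_s}. \tag{1}$$

**Algorithm 1 (MWU).** Given learning rates $\eta_t\in(0,1]$ and recall probabilities $\varepsilon_t$, repeat for $t=0,1,\dots$:

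1. Compute (1) with $\varepsilon=\varepsilon_t$.
2. Multiply each $x_{s,i}$ by $\exp(\eta_tg_{s,i})$ and each $y_j$ by $\exp(\eta_tg_{{\rm Y},j})$.
3. Normalize each $x_s$ and $y$.

Let $S(q)=\operatorname{diag}(q)-qq^\top$. The continuous-time limit of Alg. 1 is

$$\dot x_s=S(x_s)g_s,\qquad \dot y=S(y)g_{\rm Y}. \tag{2}$$

These replicator dynamics are the continualized multi-memory gradient ascent of Fujimoto, Ariu, and Abe (2023, 2024), applied to our memory states.

## Theoretical Results

We first identify when a memory is informative enough. We then describe the with-memory equilibria, prove convergence, and analyze the heteroclinic orbits. Each theorem is followed by a sketch, and the Technical Appendix gives complete proofs.

### Assumptions

**Assumption 1 (Unique equilibrium).** *The original Nash equilibrium $(x^\circ,y^\circ)$ is unique.*

This holds for almost every $U$ (Bohnenblust, Karlin, and Shapley 1950). We subtract a constant from $U$ so that the value is $0$, which does not affect learning. Let $I$ and $J$ be the supports of $x^\circ$ and $y^\circ$. Let $T_I$ and $T_J$ be the spaces of vectors supported on these sets whose entries sum to zero. Uniqueness implies that the pairing $\xi\cdot U\delta$ on $T_I\times T_J$ is nondegenerate. Hence there is a unique $\alpha_s\in T_I$ such that

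$$\alpha_s\cdot U\delta=\beta_s(\delta)\quad\text{for all }\delta\in T_J .$$

We say that the equilibrium is *fully mixed* if $I$ and $J$ contain all actions and $m=n\ge2$.

Without memory, the replicator dynamics and their linearization on $T_I\times T_J$ are

$$\dot x=S(x)Uy,\qquad \dot y=-S(y)U^\top x, \tag{3}$$

$$(\dot\xi,\dot\delta)=A(\xi,\delta):=\big(S(x^\circ)U\delta,\,-S(y^\circ)U^\top\xi\big). \tag{4}$$

**Definition 1 (Observability).** *The game is observable through the partition if the following hold for solutions on the time interval $[0,1]$.*

- *(O1) The only solution of (3) with supports $I,J$ and $\beta(y(t))\equiv\beta(y^\circ)$ is the equilibrium.*
- *(O2) The only solution of (4) with $\beta(\delta(t))\equiv0$ is zero.*

The memory therefore need not detect every deviation of Y. It only has to detect every oscillation of the memoryless dynamics.

**Theorem 1 (One bit generically suffices for observability).** *Fix $m$, $n$, and the partition.*

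*(a) Under Asm. 1, the game is observable if no class contains two actions of $J$.*

*(b) For almost every $U$, the game is observable if $J$ meets at least two classes.*

*Proof Sketch.* Part (a) follows from nondegeneracy. For (b), we write the time derivatives of $\beta_s(y)$ as polynomials in the initial velocities. Their leading terms show that the triples $(x,y,U)$ for which $\beta_s(y(t))$ is constant form a set of no greater dimension than the space of games. A nonstationary orbit uses one dimension, so almost no game has one. ∎

Part (a) covers pure equilibria and the partition into single actions. For a mixed equilibrium, a uniformly random subset of Y's actions splits $J$ with probability at least $1/2$. The exceptional set in (b) can be nonempty. In rock-paper-scissors, the two frequencies of (4) coincide, and one bit violates (O2).

**Assumption 2.** *The game is observable through the partition.*

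Asms. 1 and 2 are in force in Thms. 2–6.

### Analysis of Nash Equilibrium

**Theorem 2 (With-memory Nash equilibrium).** *Consider a one-bit memory and a fully mixed equilibrium. The interior fixed points of learning form the $2(m-1)$-dimensional set*

$$\mathcal F=\{(\mathbf x,y):(x^{\rm st},y)=(x^\circ,y^\circ)\}.$$

*For $(\mathbf x,y^\circ)\in\mathcal F$,*

$$u^{\rm st}(\mathbf x,y^\circ+\delta)=\varepsilon\,\beta_1(\delta)\,(x_1-x_2)\cdot U\delta. \tag{5}$$

*This point is a with-memory Nash equilibrium if and only if $x_1-x_2=\lambda\alpha_1$ for some $\lambda\ge0$. If $m\ge3$, Y's utility is not strictly concave at any point of $\mathcal F$.*

*Proof Sketch.* Eq. (5) is a product of two linear forms. It vanishes on a hyperplane, and it is nonnegative only if the second form is a nonnegative multiple of the first. ∎

For $m=2$, this recovers the picture of Fujimoto, Ariu, and Abe (2024), in which one inequality selects the equilibria among the fixed points. For $m\ge3$, the equilibria have dimension only $m$ and are negligible in $\mathcal F$.

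### Analysis of Learning Dynamics

We measure strategies by

$$E=\mathrm{KL}(x^\circ\|x_0)+\mathrm{KL}(y^\circ\|y),\qquad M=\sum_{s\ge1}\mathrm{KL}(x^\circ\|x_s).$$

Here $E$ is the classical conserved quantity of (3), and $M$ is the divergence held in the nonblank memory states. Their sum is bounded on every compact set of interior strategies. For uniform strategies, it is at most $(k+1)\log m+\log n$.

**Theorem 3 (Convergence with constant parameters).**

*(a) For every $R>0$, there are $\rho,C>0$ with the following property. If $\varepsilon\le\rho$, $\eta\le\rho\varepsilon$, and initially $E+M\le R$, then the iterates $(\mathbf x,y)$ of Alg. 1 converge, and*

$$\sum_{t\ge0}\big|(x^{\rm st}(t),y(t))-(x^\circ,y^\circ)\big|^2\le\frac{C}{\varepsilon\eta}.$$

*In particular, $(x^{\rm st},y)\to(x^\circ,y^\circ)$. The same holds for (2), with the time integral bounded by $C/\varepsilon$.*

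*(b) If the equilibrium is fully mixed, there is $C'>0$ such that, whenever $C'\varepsilon\le\eta\le1/C'$, play converges to $(x^\circ,y^\circ)$ only if it starts there.*

*Proof Sketch.* Consider continuous time and a fully mixed equilibrium. Put $\delta=y-y^\circ$ and $e=(x^{\rm st}-x^\circ,\delta)$. We construct $H=E+2M+O(\varepsilon)$ and a function $L$ with $|L|\le C(1+H)$ such that

$$\dot H=O(\varepsilon^2|e|^2),\qquad \dot L=\varepsilon|\beta(\delta)|^2 .$$

While $H$ is bounded, so is $L$, and observability gives $\int|e|^2=O(1/\varepsilon)$. The total change of $H$ is then $O(\varepsilon)$, so $H$ stays bounded forever. Discretization and actions outside the supports add errors that can be absorbed. For (b), the expansion of order $\eta^2$ per step exceeds the damping of order $\eta\varepsilon$. ∎

The limit has no bias, although $\varepsilon$ and $\eta$ are constant. Together, (a) and (b) show that the threshold learning rate is of order $\varepsilon$, the capacity of the memory.

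The constant $\rho$ depends on the game and on $R$. A fading memory removes both dependences.

**Theorem 4 (Global convergence with fading memory).** *Let $\varepsilon_t$ be nonincreasing, and suppose that*

$$\sum_t\eta_t\varepsilon_t=\infty,\qquad\sum_t\eta_t\varepsilon_t^2<\infty,\qquad\sum_t\eta_t^2<\infty .$$

*Then Alg. 1 satisfies $(x^{\rm st},y)\to(x^\circ,y^\circ)$ from all initial strategies. One such schedule is $\varepsilon_t=(t+8)^{-1/3}$, $\eta_t=\varepsilon_t^2$.*

*Proof Sketch.* The errors in $H$ are now summable, so $H$ and $L$ are bounded. By (O1), the time during which $E$ exceeds a given level, weighted by $\varepsilon_t$, is finite. The total weighted time is infinite, and $E$ can rise only slowly. Hence $E\to0$. ∎

Thus, learning converges even though the fraction of rounds in which X remembers anything tends to zero.

### Analysis of Heteroclinic Orbits

**Theorem 5 (Heteroclinic orbits and their endpoints).** *Let the equilibrium be fully mixed, and fix $R$. For all sufficiently small $\varepsilon$, every nonstationary solution of (2) with $E(0)+M(0)\le R$ converges to two distinct interior fixed points as $t\to\pm\infty$. Uniformly over these solutions,*

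$$M(\pm\infty)=M(0)+\tfrac12E(0)+O(\varepsilon), \tag{6}$$

$$\int_0^\infty u^{\rm st}\,dt=\tfrac12\big[\mathrm{KL}(y^\circ\|y(0))-\mathrm{KL}(x^\circ\|x_0(0))\big]+O(\varepsilon), \tag{7}$$

*and $\int_{-\infty}^{\infty}u^{\rm st}\,dt=O(\varepsilon)$.*

*Proof Sketch.* Reversing time replaces $U$ by $-U$, to which Thm. 3 also applies. The near conservation of $E+2M$ gives (6). The payoff is the derivative of $\mathrm{KL}(x^\circ\|x_0)+M$, which gives the integrals. ∎

By (6), half of the classical divergence ends up in X's memory states. By (7), the total payoff is, to leading order, independent of the partition and of X's initial responses to its memory. The player who starts closer to equilibrium wins, even if that player is Y.

**Theorem 6 (Convergence without concavity).** *In Thm. 5, suppose that the memory has one bit and $m\ge3$. For all sufficiently small $\varepsilon$ and almost every initial strategy with $E+M\le R$, the forward limit is not a with-memory Nash equilibrium. In particular, Y's utility is not concave there.*

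*Proof Sketch.* Near an equilibrium with $\lambda>0$, the map from initial points to limits is a submersion into $\mathcal F$, in which the equilibria have measure zero. A recentered version of $H$ shows that no nonstationary orbit tends to an equilibrium with $\lambda=0$. ∎

Non-Nash attractors of gradient play are known in other continuous games (Mazumdar, Ratliff, and Sastry 2020). Here they are the typical outcome, yet each of them produces the exact solution of the matrix game.

## Discussion

This study showed that no positive lower bound on memory capacity is needed for convergence. One bit gives X information about only one direction of Y's strategy. The cycling of replicator dynamics eventually carries every deviation into that direction, where it is damped. The role that concavity plays in two-action games is thus played by observability in general.

Some questions remain. Our constants come from a compactness argument and are not explicit. For a fixed $\varepsilon$, we cover a region of initial strategies that exhausts the interior as $\varepsilon\to0$, but we do not prove convergence outside it. Our proof also uses the rarity of recall, so it does not decide the conjecture of Fujimoto, Ariu, and Abe (2025), which concerns $\varepsilon=1$. Finally, the agents use exact gradients, and learning from sampled payoffs is left for future work.

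## References

- Abdelraouf, H.; Gupta, V.; and Shamma, J. S. 2026. Convergence of payoff-based higher-order replicator dynamics in contractive games. arXiv:2603.18219.
- Abe, K.; Sakamoto, M.; and Iwasaki, A. 2022. Mutation-driven follow the regularized leader for last-iterate convergence in zero-sum games. In *UAI*.
- Bailey, J. P.; and Piliouras, G. 2018. Multiplicative weights update in zero-sum games. In *EC*.
- Bochnak, J.; Coste, M.; and Roy, M.-F. 1998. *Real Algebraic Geometry*. Springer.
- Bohnenblust, H. F.; Karlin, S.; and Shapley, L. S. 1950. Solutions of discrete, two-person games. In *Contributions to the Theory of Games I*.
- Eisenbud, D. 1995. *Commutative Algebra with a View Toward Algebraic Geometry*. Springer.
- Fenichel, N. 1979. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations*, 31: 53–98.
- Fujimoto, Y.; Ariu, K.; and Abe, K. 2023. Learning in multi-memory games triggers complex dynamics diverging from Nash equilibrium. In *IJCAI*.
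- Fujimoto, Y.; Ariu, K.; and Abe, K. 2024. Memory asymmetry creates heteroclinic orbits to Nash equilibrium in learning in zero-sum games. In *AAAI*. arXiv:2305.13619.
- Fujimoto, Y.; Ariu, K.; and Abe, K. 2025. Global behavior of learning dynamics in zero-sum games with memory asymmetry. In *AAMAS*. arXiv:2405.14546.
- Daskalakis, C.; and Panageas, I. 2019. Last-iterate convergence: Zero-sum games and constrained min-max optimization. In *ITCS*.
- Haraux, A. 1989. Une remarque sur la stabilisation de certains systèmes du deuxième ordre en temps. *Portugaliae Mathematica*, 46: 245–258.
- Mazumdar, E.; Ratliff, L. J.; and Sastry, S. S. 2020. On gradient-based learning in continuous games. *SIAM Journal on Mathematics of Data Science*, 2: 103–131.
- Mertikopoulos, P.; Papadimitriou, C.; and Piliouras, G. 2018. Cycles in adversarial regularized learning. In *SODA*.
- Wei, C.-Y.; Lee, C.-W.; Zhang, M.; and Luo, H. 2021. Linear last-iterate convergence in constrained saddle-point optimization. In *ICLR*.

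# Technical Appendix

## A. Basic Estimates

Constants in $C$ and $O(\cdot)$ depend only on the game and the partition unless stated otherwise. We write $C_R$ for a constant that also depends on $R$, and put $\beta_s^\circ=\beta_s(y^\circ)$.

### Consequences of uniqueness

Every matrix game has a strictly complementary equilibrium (Bohnenblust, Karlin, and Shapley 1950). Under Asm. 1, $Uy^\circ$ is therefore zero on $I$ and negative elsewhere, while $U^\top x^\circ$ is zero on $J$ and positive elsewhere.

Suppose that $\delta\in T_J$ and $U\delta$ is constant on $I$. The constant equals $x^\circ\cdot U\delta=0$. Thus $y^\circ+t\delta$ is optimal for small $t$, and so $\delta=0$. The same argument applies to X. This proves that the pairing on $T_I\times T_J$ is nondegenerate, and in particular $|I|=|J|$.

For the current strategies, put

$$e=(\xi,\delta)=(x^{\rm st}-x^\circ,\,y-y^\circ),\qquad G=x^\circ\cdot Uy-x^{\rm st}\cdot Uy^\circ .$$

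Then

$$G=\sum_jy_j|(U^\top x^\circ)_j|+\sum_{s\ge0}\sum_ip_sx_{s,i}|(Uy^\circ)_i|. \tag{A1}$$

Hence $0\le G\le C|e|$, and the coordinates of $e$ outside $I$ and $J$ are $O(G)$. For a fully mixed equilibrium, $G=0$.

For $v\in\mathbb R^m$, let $\delta_v\in T_J$ be the unique vector for which $U\delta_v-v$ is constant on $I$. Set $Pv=U\delta_v$. The linear map $P$ uses only the coordinates in $I$. It annihilates constant vectors and $Uy^\circ$, and it fixes every vector of $UT_J$. Since $\delta$ is within $O(G)$ of $T_J$,

$$PUy=U\delta+O(G),\qquad \alpha_s\cdot U\delta=\beta_s(\delta)+O(G). \tag{A2}$$

### Discrete and continuous time

We assign to step $t$ of Alg. 1 a time interval of length $\eta_t$, on which the state is constant. The endpoints of these intervals are *grid times*. We write $\partial F=(F(t+1)-F(t))/\eta_t$. For (2), we put $\partial=d/dt$ and $\eta=0$, and every time is a grid time. A *window* is an interval between grid times whose length lies in $[1,2]$.

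If a distribution $q$ is updated with a bounded gradient $g$, Taylor's theorem gives, for every distribution $q^\circ$,

$$\partial\,\mathrm{KL}(q^\circ\|q)=(q-q^\circ)\cdot g+O\Big(\eta\sum_iq_ig_i^2\Big),\qquad \partial q=S(q)g+O\Big(\eta\sum_iq_ig_i^2\Big). \tag{A3}$$

We split the gradients as

$$g_s=p_sU\delta+f_s,\qquad g_{\rm Y}=-U^\top\xi+O(\varepsilon|\delta|)+f_{\rm Y},$$

where $f_s=p_sUy^\circ$ and $f_{\rm Y}=-U^\top x^\circ-\varepsilon\sum_{s\ge1}(x_s\cdot Uy^\circ)\mathbf 1_{B_s}$. These vectors are bounded, and (A1) gives

$$\sum_ix_{s,i}|f_{s,i}|\le G,\qquad\sum_jy_j|f_{{\rm Y},j}|\le G. \tag{A4}$$

For $q=x_s$ or $q=y$, the remainders in (A3) are therefore $O(\eta(|e|^2+G))$.

**Lemma 1.** *For constant $\varepsilon$, we have $\partial e=Ae+O((\varepsilon+|e|)|e|+G)$, where $A$ is given by the formula in (4). In particular, $|\partial e|\le C|e|$.*

*Proof.* We have $|S(q)f|\le2\sum_iq_i|f_i|$ and $x_0=x^\circ+O(\varepsilon+|e|)$. Thus (A3) and (A4) give the stated expansion for $\partial(x_0,y)$. They also give $\partial x_s=O(|e|)$ for all $s$. Finally,

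$$\partial x^{\rm st}=(1-\varepsilon)\partial x_0+O\Big(\varepsilon|\partial y|+\varepsilon\sum_{s\ge1}|\partial x_s|\Big)=\partial x_0+O(\varepsilon|e|).\qquad∎$$

### Observation over a window

For a window, let $Q=\int(|\beta(\delta)|^2+G)$, where the integral is over that window.

**Lemma 2.**

*(a) For $0<r\le R$, there is $c>0$ such that $Q\ge c$ on every window that starts with $r\le E\le R$ and on which $\varepsilon,\eta\le c$. The parameters may vary within the window.*

*(b) For every $R$, there is $c>0$ such that $Q\ge c\sup|e|^2$ on every window that starts with $E\le R$ and has constant parameters $\varepsilon,\eta\le c$.*

*Proof.* Shift each window to start at time $0$.

(a) Otherwise there is a sequence of such windows with $\varepsilon,\eta,Q\to0$. By (A3), $(x_0,y)$ solves (3) up to $O(\varepsilon+\eta)$. By Arzelà–Ascoli, a subsequence of the linear interpolations converges uniformly on $[0,1]$ to a solution of (3).

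This solution has $G\equiv0$ and $\beta(\delta)\equiv0$. Since $E$ is continuous on the compact set $\{E\le R\}$, it also has $r\le E(0)\le R$. Its supports are thus exactly $I$ and $J$, and it is not the equilibrium. This contradicts (O1).

(b) Lemma 1 gives $\sup|e|\le C|e(0)|$. If the claim fails, there is a sequence of windows with $\varepsilon,\eta\to0$, $e(0)\ne0$, and $Q=o(|e(0)|^2)$. By (a), $E(0)\to0$, and so $e(0)\to0$.

By Lemma 1, the interpolations of $e/|e(0)|$ are uniformly Lipschitz and solve $\dot e=Ae$ up to an error that tends to zero in $L^1$. A subsequence converges to a solution whose initial value has norm $1$. Since $\int G/|e(0)|\to0$, this solution lies in $T_I\times T_J$. It also has $\beta(\delta)\equiv0$, which contradicts (O2). ∎

### An almost conserved quantity

Each $x_s$ has a small oscillation that copies the oscillation of $x_0$. We remove it as follows. Put $\kappa=\varepsilon/(1-\varepsilon)$ and $\theta=P(\log x_0-\log x^\circ)$, which uses only the coordinates in $I$. For $s\ge1$, define a distribution $\hat x_s$ by

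$$\hat x_{s,i}\propto x_{s,i}\exp(-\kappa\beta_s^\circ\theta_i).$$

Set

$$H=E+M+\sum_{s\ge1}\mathrm{KL}(x^\circ\|\hat x_s),\qquad L=\sum_{s\ge1}\alpha_s\cdot\log\hat x_s .$$

For $i\in I$, every distribution $q$ satisfies $-\log q_i\le(\mathrm{KL}(x^\circ\|q)+\log m)/x_i^\circ$. Moreover, $q$ and $\mathrm{KL}(x^\circ\|q)$ are Lipschitz functions of the logits of $q$. Hence

$$|\theta|\le C(1+E),\quad |L|\le C(1+H),\quad |\hat x_s-x_s|\le C\varepsilon|\theta|,\quad H=E+2M+O(\varepsilon|\theta|). \tag{A5}$$

**Lemma 3.** *For constant $\varepsilon$,*

$$\partial L=\varepsilon|\beta(\delta)|^2+O(\varepsilon G). \tag{A6}$$

*Wherever $E\le R$,*

$$\partial H\le-G+C_R\big[(\varepsilon+\eta)G+(\varepsilon^2+\eta)|e|^2\big]. \tag{A7}$$

*In continuous time with a fully mixed equilibrium, $\dot H=O(\varepsilon^2|\theta||e|^2)$.*

*Proof.* In both time settings, $\partial\theta=(1-\varepsilon)PUy$ exactly. Thus $\hat x_s$ follows the same update rule as $x_s$, with the gradient $v_s=p_sUy-\varepsilon\beta_s^\circ PUy$. By (A2),

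$$\begin{aligned}v_s&=\varepsilon\beta_s(\delta)Uy+\varepsilon\beta_s^\circ Uy^\circ+O(\varepsilon G)\\&=\varepsilon\beta_s(\delta)U\delta+f_s+O(\varepsilon G).\end{aligned} \tag{A8}$$

The entries of $\alpha_s$ sum to zero, so $\partial L=\sum_s\alpha_s\cdot v_s$. Since $\alpha_s\cdot f_s=0$, (A2) and (A8) give (A6).

Let $\Gamma$ be the first-order part of $\partial H$ given by (A3). The contribution of $E+M$ to $\Gamma$ is

$$\delta\cdot g_{\rm Y}+\sum_{s\ge0}(x_s-x^\circ)\cdot g_s=-G-\varepsilon\sum_{s\ge1}\beta_s(\delta)\,(x_s-x^\circ)\cdot Uy,$$

where we used $\sum_s\beta_s(\delta)=0$. The remaining contribution is $\sum_{s\ge1}(\hat x_s-x^\circ)\cdot v_s$. Substituting the first line of (A8), we obtain

$$\Gamma=-G+\varepsilon\sum_{s\ge1}\beta_s^\circ\,x_s\cdot Uy^\circ+\sum_{s\ge1}(\hat x_s-x_s)\cdot v_s+O(\varepsilon G). \tag{A9}$$

The first sum is nonpositive. Where $E\le R$, the vector $\theta$ is bounded, so $|\hat x_{s,i}-x_{s,i}|\le C_R\varepsilon x_{s,i}$. By (A4) and the second line of (A8), the second sum is then at most $C_R(\varepsilon^2|e|^2+\varepsilon G)$. The same bounds give $\sum_i\hat x_{s,i}v_{s,i}^2\le C_R(|e|^2+G)$. All remainders from (A3) are thus at most $C_R\eta(|e|^2+G)$, which proves (A7).

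In the fully mixed case, $G=0$, $Uy^\circ=0$, and $v_s=\varepsilon\beta_s(\delta)U\delta$. Only the second sum in (A9) remains, and (A5) gives the last claim. ∎

## B. Proofs of Theorems

### Proof of Theorem 1

**(a)** Here $\beta$ is injective on vectors supported on $J$. In (O1), we therefore have $y\equiv y^\circ$. Then $\dot y=0$ makes $U^\top(x-x^\circ)$ constant on $J$, so $x=x^\circ$ by nondegeneracy. The same argument proves (O2).

**(b)** There are finitely many possible supports, and both conditions depend only on the submatrix indexed by $I\times J$. It suffices to treat $N\times N$ matrices with $N\ge2$, full supports, and one fixed nonempty proper subset $B$ of Y's actions. Put $d=N-1$ and $h=\sum_{j\in B}y_j$.

Use the logits $\psi_i=\log(x_i/x_N)$ and $\phi_j=\log(y_j/y_N)$ for $i,j\le d$, and write $x=\sigma(\psi)$, $y=\sigma(\phi)$. A bar denotes the first $d$ coordinates. Eq. (3) becomes

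$$\dot\psi=W\bar y+a,\qquad\dot\phi=-W^\top\bar x+b,$$

where

$$W_{ij}=u_{ij}-u_{iN}-u_{Nj}+u_{NN},\qquad a_i=u_{iN}-u_{NN},\qquad b_j=u_{NN}-u_{Nj}.$$

The map $U\mapsto(W,a,b,u_{NN})$ is a linear isomorphism.

*Step 1: Reduction of (O1) to a dimension bound.* Let $\mathcal V$ be the set of triples $(x,y,U)$, with $x$ and $y$ interior, whose orbit has constant $h$. By analyticity, $\mathcal V$ is defined by the polynomial equations $h^{(l)}(0)=0$ for $l\ge1$. Finitely many suffice by Hilbert's basis theorem, so $\mathcal V$ is semialgebraic. We use the usual fiber-dimension formulas for such sets (Bochnak, Coste, and Roy 1998).

We will show that $\dim\mathcal V\le N^2$. If $U$ has a nonstationary orbit with constant $h$, the fiber of $\mathcal V$ over $U$ has dimension at least $1$. Such matrices then lie in a semialgebraic set of dimension at most $N^2-1$, which is null. By nondegeneracy, the only stationary interior orbit is the equilibrium. Thus the dimension bound proves (O1) for almost every game.

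*Step 2: Leading forms.* Fix $(x,y,W,u_{NN})$. Replace $(a,b)$ by the initial velocities $\mu=\dot\psi(0)$ and $\nu=\dot\phi(0)$, which is a translation. Each $h^{(l)}(0)$ is a polynomial in $(\mu,\nu)$. Give each $\mu_i$ degree $1$ and each $\nu_j$ degree $1-1/N$.

For $l\ge2$, we have $\psi^{(l)}=W\bar y^{(l-1)}$ and $\phi^{(l)}=-W^\top\bar x^{(l-1)}$. By the chain rule, the right sides are linear combinations of products of derivatives of logits whose orders sum to $l-1$. By induction, $\psi^{(l)}(0)$ and $\phi^{(l)}(0)$ have degree at most $l-1$. The only derivative whose degree equals its order is $\mu$. Hence the part of $\phi^{(l)}(0)$ of degree $l-1$ is

$$-W^\top\frac{d^{\,l-1}}{dt^{\,l-1}}\bar\sigma(\psi+t\mu)\Big|_{t=0}.$$

Now expand $h^{(l)}(0)$ by the chain rule. A term with $i$ first derivatives and $j$ higher derivatives of $\phi$ has degree at most $l-i/N-j$. The terms with $j=0$ have degree $l-l/N$. All others have degree at most $l-1$, and only $\nabla_\phi h\cdot\phi^{(l)}$ can attain this. Therefore each of the following polynomials is either zero or the leading form of $h^{(l)}(0)$:

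$$\frac{d^{\,l}}{dt^{\,l}}\,\mathbf 1_B\cdot\sigma(\phi+t\nu)\Big|_{t=0}\qquad(1\le l<N), \tag{A10}$$

$$-\frac{d^{\,l-1}}{dt^{\,l-1}}\,\gamma\cdot\sigma(\psi+t\mu)\Big|_{t=0}\qquad(l>N). \tag{A11}$$

Here $\gamma=(W\nabla_\phi h,\,0)\in\mathbb R^N$. The vector $\nabla_\phi h=(y_j(\mathbf 1_B(j)-h))_{j\le d}$ is nonzero.

For positive rational weights, the complex zero set of a family of polynomials has dimension at most that of the common zero set of their leading forms. This follows from the flat degeneration to the initial ideal (Eisenbud 1995, §15.8). It remains to study the complex zeros of (A10) and (A11).

*Step 3: Their zeros.* Put $\mu_N=\nu_N=0$. If all the polynomials (A10) vanish, then

$$\sum_jy_j(\mathbf 1_B(j)-h)\,e^{t\nu_j}$$

has vanishing derivatives of orders $0,\dots,N-1$ at $t=0$. By the Vandermonde determinant, its coefficients sum to zero on each level set of $\nu$. Thus the $y$-weighted mean of $\mathbf 1_B$ is the same on all level sets of $\nu$.

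If all the polynomials (A11) vanish, then $\gamma\cdot\sigma(\psi+t\mu)$ equals a polynomial $F(t)$ near $0$. This gives

$$\sum_ix_i(\gamma_i-F(t))\,e^{t\mu_i}=0 .$$

Exponentials with distinct exponents are linearly independent over the polynomials. Thus the $x$-weighted mean of $\gamma$ is the same on all level sets of $\mu$.

Call a pair $(\Pi,\Pi')$ of partitions of X's and Y's actions *admissible* at $(x,y,W)$ if it has these two equal-mean properties. The vectors $(\mu,\nu)$ that are constant on its blocks form a space of dimension $|\Pi|+|\Pi'|-2$. The real fiber of $\mathcal V$ over $(x,y,W,u_{NN})$ therefore has dimension at most the maximum of this number over admissible pairs.

*Step 4: Counting dimensions.* Fix $(\Pi,\Pi')$. If it is admissible somewhere, every block of $\Pi'$ meets both $B$ and its complement, because $0<h<1$. The block means of $\mathbf 1_B$ can then be varied independently by moving mass within blocks. Their equality has codimension $|\Pi'|-1$ in $y$.

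For fixed $(x,y)$, the map $W\mapsto\gamma$ is onto $\mathbb R^N$ modulo constant vectors. Equality of the block means of $\gamma$ therefore has codimension $|\Pi|-1$ in $W$.

The pair is thus admissible on a set of codimension at least $|\Pi|+|\Pi'|-2$, which offsets the corresponding fiber dimension. There are finitely many pairs, so

$$\dim\mathcal V\le2d+d^2+1=N^2 .$$

*Step 5: Condition (O2).* Games with an interior equilibrium are parametrized by $(x^\circ,y^\circ,W,u_{NN})$ through $a=-W\bar y^\circ$ and $b=W^\top\bar x^\circ$. This is a smooth map between spaces of equal dimension, so it sends null sets to null sets.

Let $S_{\rm X}$ and $S_{\rm Y}$ be the leading $d\times d$ blocks of $S(x^\circ)$ and $S(y^\circ)$, which are positive definite. Eq. (4) gives $\ddot{\bar\delta}=-Z\bar\delta$ with $Z=S_{\rm Y}W^\top S_{\rm X}W$. Write $\mathbf 1_B\cdot\delta=\ell\bar\delta$ with a nonzero row vector $\ell$. If $\ell,\ell Z,\dots,\ell Z^{d-1}$ are independent, then $\ell\bar\delta\equiv0$ forces $\delta\equiv0$. Nondegeneracy then forces $\xi\equiv0$.

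For fixed $(x^\circ,y^\circ)$, the determinant of these rows is a polynomial in $W$. The matrix $W^\top S_{\rm X}W$ can be any positive definite matrix. So $Z$ can be any positive definite self-adjoint operator for the inner product given by $S_{\rm Y}^{-1}$. Choose one with distinct eigenvalues and no eigenvector in $\ker\ell$. The determinant is nonzero for this choice, and hence for almost every $W$. ∎

### Proof of Theorem 2

At an interior fixed point, $Uy$ is a constant vector, so $y=y^\circ$. Then $g_{\rm Y}=-U^\top x^{\rm st}$ is constant, so $x^{\rm st}=x^\circ$. Conversely, all gradients vanish on $\mathcal F$. A point of $\mathcal F$ is determined by $(x_1,x_2)$, which ranges over a nonempty open set. Thus $\dim\mathcal F=2(m-1)$.

If Y deviates to $y^\circ+\delta$, then $x^{\rm st}$ becomes $x^\circ+\varepsilon\beta_1(\delta)(x_1-x_2)$. Since $Uy^\circ=0$ and $U^\top x^\circ=0$, this gives (5).

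Every strategy of X earns $0$ against $y^\circ$. The point is therefore an equilibrium exactly when (5) is nonnegative for all feasible $\delta$, or by homogeneity for all $\delta\in T_J$. Since $\beta_1$ is nonzero on $T_J$, this means that $(x_1-x_2)\cdot U\delta=\lambda\beta_1(\delta)$ for some $\lambda\ge0$. Equivalently, $x_1-x_2=\lambda\alpha_1$.

For $m\ge3$, (5) vanishes on the nonzero subspace $T_J\cap\ker\beta_1$, which excludes strict concavity. ∎

### Proof of Theorem 3

**(a)** Constants here may depend on $R$, but not on $\varepsilon$, $\eta$, or $\rho$. By (A5), we can choose $R'$ such that $H(0)\le R'-1$ for all the initial strategies considered. Let $T$ be any grid time such that $H<R'$ before $T$. Since $|\partial H|\le C$, we have $H(T)\le R'+C$. Hence $|L|\le C$ up to and including time $T$.

Divide $[0,T]$ into windows and a remainder of length at most $2$. For small $\rho$, Lemma 2(b) and (A6) give

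$$\varepsilon\int_0^T|e|^2\le C\varepsilon+C\varepsilon\int_0^T\big(|\beta(\delta)|^2+G\big)\le C+C\varepsilon\int_0^TG. \tag{A12}$$

We have $\varepsilon^2+\eta\le2\rho\varepsilon$. For small $\rho$, integrating (A7) and using (A12) gives

$$H(T)+\tfrac12\int_0^TG\le H(0)+C\rho\,\varepsilon\int_0^T|e|^2\le H(0)+C\rho+\tfrac14\int_0^TG .$$

Choose $\rho$ so that $C\rho<1$. Then $H(T)<R'$, so there is no first time at which $H\ge R'$. The estimates therefore hold for every $T$, and

$$H<R',\qquad\int_0^\infty G\le C,\qquad\int_0^\infty|e|^2\le C/\varepsilon. \tag{A13}$$

This is the stated bound. Since $\partial e$ is bounded, $e\to0$.

It remains to show that $\mathbf x$ converges. By (A8) and (A13), $v_s-f_s$ is integrable. The vector $f_s$ is zero on $I$ and nonpositive elsewhere. Each coordinate of $\int_0^Tv_s$ thus converges in $[-\infty,\infty)$, with finite limits on $I$. Hence $\hat x_s$ converges.

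We have $(1-\varepsilon)x_0=x^{\rm st}-\varepsilon\sum_{s\ge1}\beta_s(y)x_s$ and $x_{s,i}\propto\hat x_{s,i}\exp(\kappa\beta_s^\circ\theta_i)$. Moreover, $\theta$ is Lipschitz in $x_0$ where $E\le R'$. As $t,t'\to\infty$, it follows that

$$|x_0(t)-x_0(t')|\le o(1)+C\varepsilon^2|x_0(t)-x_0(t')| .$$

For small $\rho$, this shows that $x_0$ converges. Then $\theta$ and every $x_s$ converge as well.

**(b)** Use the norm $\|e\|^2=\sum_i\xi_i^2/x_i^\circ+\sum_j\delta_j^2/y_j^\circ$ on $T_I\times T_J$. In its inner product,

$$\langle e,Ae\rangle=\xi\cdot U\delta-\delta\cdot U^\top\xi=0 .$$

Nondegeneracy makes $A$ invertible, so $\|e+\eta Ae\|\ge(1+c\eta^2)\|e\|$ for some $c>0$. Lemma 1 with $G=0$ gives

$$\|e(t+1)\|\ge\big[1+c\eta^2-C\eta(\varepsilon+\|e(t)\|)\big]\,\|e(t)\| .$$

Take $C'$ large. The condition $\eta\le1/C'$ keeps the bracket positive, so a nonzero $e$ never becomes zero. The condition $\eta\ge C'\varepsilon$ makes the bracket exceed $1$ whenever $e$ is sufficiently small. Thus a nonzero $e$ cannot tend to zero. ∎

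### Proof of Theorem 4

The hypotheses imply $\varepsilon_t\to0$, $\eta_t\to0$, and $\sum_t\eta_t=\infty$. Define $\hat x_s$, $H$, and $L$ at step $t$ using $\kappa_t=\varepsilon_t/(1-\varepsilon_t)$. Up to a constant vector, the logits of $\hat x_s$ now change by

$$\eta_tv_s+(\kappa_t-\kappa_{t+1})\,\beta_s^\circ\,\theta(t+1).$$

We have $|v_s|\le C\varepsilon_t$ and $|\theta(t+1)|\le C(1+H(t))$. Use (A5) and (A9), and bound the remainders in (A3) by $C\eta_t$. For all large $t$, we obtain

$$H(t+1)\le H(t)-\tfrac12\eta_tG(t)+C\big(\eta_t\varepsilon_t^2+\eta_t^2+\kappa_t-\kappa_{t+1}\big)(1+H(t)).$$

The coefficient of $1+H(t)$ is nonnegative and summable. Therefore $H$ is bounded and $\sum_t\eta_tG(t)<\infty$. From now on, constants may depend on the orbit.

By (A5), $L$ is bounded. The calculation leading to (A6) gives

$$L(t+1)-L(t)=\eta_t\varepsilon_t|\beta(\delta(t))|^2+O\big(\eta_tG(t)+\kappa_t-\kappa_{t+1}\big).$$

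Hence

$$\sum_t\eta_t\varepsilon_t\big(|\beta(\delta(t))|^2+G(t)\big)<\infty. \tag{A14}$$

Divide time into consecutive windows. Let $E_l$ and $\varepsilon^{(l)}$ be the values at the start of window $l$, and let $Q_l$ be its integral $Q$. By monotonicity, $\sum_l\varepsilon^{(l)}=\infty$, while (A14) gives $\sum_l\varepsilon^{(l+1)}Q_l<\infty$.

Fix $r>0$. By Lemma 2(a), $Q_l$ is bounded below by a positive constant for all large $l$ with $E_l\ge r$. Since $\sum_l(\varepsilon^{(l)}-\varepsilon^{(l+1)})<\infty$, we obtain

$$\sum_{l:\,E_l\ge r}\varepsilon^{(l)}<\infty. \tag{A15}$$

In particular, $E_l<r$ for infinitely many $l$.

By (A3) and $x_0=x^{\rm st}+O(\varepsilon_t)$, we have $\partial E=-G+O(\varepsilon_t+\eta_t)$. During window $l$, $E$ therefore rises by at most $C\varepsilon^{(l)}+b_l$, where $b_l\ge0$ and $\sum_lb_l\le C\sum_t\eta_t^2<\infty$.

At a given large time, let $l_0$ be the latest window so far that started with $E_{l_0}<r$. At that time,

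$$E\le r+C\varepsilon^{(l_0)}+C\sum_{l>l_0:\,E_l\ge r}\varepsilon^{(l)}+\sum_{l\ge l_0}b_l .$$

As time grows, $l_0\to\infty$, so (A15) gives $\limsup E\le r$. Since $r$ is arbitrary, $E\to0$. Pinsker's inequality and $\varepsilon_t\to0$ give $(x^{\rm st},y)\to(x^\circ,y^\circ)$. ∎

### Proof of Theorem 5

Constants may depend on $R$. The game $-U$ has the same fully mixed equilibrium, which is unique by nondegeneracy. Replacing $U$ by $-U$ reverses time in (2), (3), and (4), so it preserves observability. Thm. 3 therefore applies in both time directions. By (A13), both limits are interior. They satisfy $e=0$, so they are fixed points.

By (A6),

$$L(+\infty)-L(-\infty)=\varepsilon\int_{-\infty}^{\infty}|\beta(\delta)|^2 .$$

If the limits coincide, then $\beta(\delta)\equiv0$. Lemma 2(b) then gives $e\equiv0$, so the orbit is stationary.

Lemma 3 and (A13) give $H(\pm\infty)-H(0)=O(\varepsilon)$. By (A5), $H=E+2M+O(\varepsilon)$ along the orbit. At both limits, $y=y^\circ$ and $x_0=x^\circ+O(\varepsilon)$, so $E(\pm\infty)=O(\varepsilon^2)$. This proves (6).

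Finally, (A3) gives

$$\frac{d}{dt}\big[\mathrm{KL}(x^\circ\|x_0)+M\big]=(x^{\rm st}-x^\circ)\cdot Uy=u^{\rm st}.$$

Integrating and applying (6) proves both payoff formulas. ∎

### Proof of Theorem 6

By Thm. 2, it suffices to show that almost no orbit converges to a point of $\mathcal F$ with $x_1-x_2=\lambda\alpha_1$ and $\lambda\ge0$.

*Case $\lambda>0$.* Let $p_s^\circ$ be the value of $p_s$ at $y^\circ$, and put $\zeta=\sum_{s\ge0}p_s^\circ x_s-x^\circ$. Then $\mathcal F=\{\zeta=0,\ \delta=0\}$. At the given fixed point, the linearization transverse to $\mathcal F$ is

$$\dot\zeta=KU\delta,\qquad\dot\delta=-S(y^\circ)\big(U^\top\zeta+2\varepsilon\lambda\,\beta_1(\delta)\mathbf 1_{B_1}\big),$$

where $K=\sum_{s\ge0}(p_s^\circ)^2S(x_s)=S(x^\circ)+O(\varepsilon)$. Taking inverses on the vectors whose entries sum to zero, we find

$$\frac{d}{dt}\big(\zeta\cdot K^{-1}\zeta+\delta\cdot S(y^\circ)^{-1}\delta\big)=-4\varepsilon\lambda\,\beta_1(\delta)^2 .$$

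A solution with $\beta_1(\delta)\equiv0$ solves (4) with $K$ in place of $S(x^\circ)$. Condition (O2) is a full-rank condition, so it persists under this replacement for small $\varepsilon$. Such a solution is therefore zero. By LaSalle's principle, all transverse eigenvalues have negative real parts.

We use the stable fibration theorem (Fenichel 1979) in the following form. Near a point of a smooth manifold of fixed points whose transverse eigenvalues have negative real parts, every orbit converges to the manifold, and the limit is a $C^1$ function of the initial point. This function is the identity on $\mathcal F$, so it is a submersion on a small neighborhood.

The equilibria have dimension $m<2(m-1)=\dim\mathcal F$. Their preimage in this neighborhood is thus null. Countably many such neighborhoods cover all equilibria with $\lambda>0$. An orbit converging to one of these equilibria lies in one of the null sets at some integer time. Since the flow maps are diffeomorphisms, its initial point belongs to a countable union of null sets.

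*Case $\lambda=0$.* Suppose that an orbit with $E(0)+M(0)\le R$ converges to $(\mathbf x^*,y^\circ)$ with $x_1^*=x_2^*$. Redefine $\theta=P(\log x_0-\log x_0^*)$, and define $\hat x_s$ and $L$ using this $\theta$. The gradients $v_s$ and Eq. (A6) are unchanged. Put

$$H^*=\mathrm{KL}(y^\circ\|y)+\sum_{s=0}^2\mathrm{KL}(x_s^*\|x_s)+\sum_{s=1}^2\mathrm{KL}(x_s^*\|\hat x_s),$$

so that $H^*(\infty)=0$.

Since $x_1^*=x_2^*$, we have $\sum_sp_sx_s^*=x^\circ$ for every $y$. We also have $v_1+v_2=0$. Replacing the reference point $x^\circ$ by $x_s^*$ therefore does not change the derivative computed in Lemma 3, and

$$\dot H^*=O(\varepsilon^2|\theta||e|^2).$$

By (A13), the orbit, its limit, and the $\hat x_s$ lie in a compact subset of the interior that depends only on $R$. Pinsker's inequality gives

$$|\theta|+|L-L(\infty)|\le C_R\sqrt{H^*}.$$

Let $\bar H=\sup_{t\ge0}H^*(t)$. Summing Lemma 2(b) over the windows $[l,l+1]$ and using (A6), we obtain

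$$\varepsilon\int_0^\infty|e|^2\le C_R\big(L(\infty)-L(0)\big)\le C_R\sqrt{\bar H}.$$

It follows that

$$\bar H\le\int_0^\infty|\dot H^*|\le C_R\,\varepsilon^2\sqrt{\bar H}\int_0^\infty|e|^2\le C_R\,\varepsilon\bar H .$$

For small $\varepsilon$, this forces $\bar H=0$. The orbit is therefore stationary, and stationary initial points form a null set.

Finally, $y^\circ$ is a critical point of Y's utility at every point of $\mathcal F$. If that utility were concave, $y^\circ$ would maximize it, and the point would be a with-memory Nash equilibrium. This proves the last assertion. ∎
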